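# RECENTERING THE UNIFORM PRIOR POSTERIOR OF A LOCATION PARAMETER: SMOOTHNESS AND THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

Let $X$ have density $f(x-\theta)$ on $R^n$, and let the posterior under an unknown prior be estimated with squared $L_2$ loss. Gatsonis (1984) proved that, for smooth $f$ and $n\ge3$, the uniform prior posterior is improved by moving it to a Stein-type center. We determine when such a recentering exists. We allow any translation invariant class of priors with finite risk, and any square integrable $f$ obeying a tail condition, which is automatic for compact support. A dominating recentering exists if and only if $\nabla\cdot v+\Psi(v)<0$ has a solution with $|v|\le1$, where $\Psi$ is the convex envelope of $h\mapsto\|f(\cdot+h)-f\|^2$ on the unit ball. For $n\ge3$ it suffices that $f$ have $n/(2n-2)$ derivatives in $L_2$, and this exponent is sharp. The same smoothness is necessary for spherically symmetric or i.i.d. errors whose profile is locally monotone up to a Lipschitz term. The first dimension in which recentering succeeds can be any integer from 3 on, and there may be none.

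*Key words and phrases.* Location parameter, uniform prior, Stein phenomenon, nonregular densities, differential inequality, Sobolev space.

## 1. Introduction

The posterior obtained from the uniform prior is the customary answer when little is known about a location parameter. Gatsonis (1984) proposed to judge it as an estimate, under squared $L_2$ loss, of the posterior belonging to the true prior. If $X$ has density $f(x-\theta)$ on $R^n$, this estimate is $\bar\delta(\theta\mid x)=f(x-\theta)$. He showed, under regularity conditions, that $\bar\delta$ is admissible for $n\le2$, and that for $n\ge3$ it is dominated by a *recentered* procedure
$$\delta_\gamma(\theta\mid x)=f(x+\gamma(x)-\theta).$$
This remedy keeps the shape of the posterior, so that credible regions need only be translated. Its proof, however, requires $f$ to have a uniformly continuous Hessian, which excludes uniform and truncated distributions and many gamma distributions. We ask whether smoothness is merely a convenience of the proof. It turns out to govern the dimension in which recentering begins to work.

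We assume that $f\in L_2$ satisfies a tail condition (T), and that the class of priors is translation invariant and gives $\bar\delta$ finite risk. In Section 2 we introduce the least average cost $\Psi(v)$ of a random shift of $f$ with mean $v$. Sections 3 and 4 show that some $\delta_\gamma$ dominates $\bar\delta$ exactly when $\nabla\cdot v+\Psi(v)<0$ can be solved. They also give a test in terms of the volume $V(t)$ of the set $\{\Psi\le t\}$. For $n\ge2$, a solution exists if
$$\int_0^1V(t)^{-1/(n-1)}\,dt<\infty. \tag{1.1}$$
The converse holds under a condition which covers all spherically symmetric and all i.i.d. errors. It also holds whenever $V(t)$ is of the order of a power of $t$. For smooth densities $V(t)$ is of order $t^{n/2}$, and (1.1) reduces to $n\ge3$.

In Section 5 we deduce that $n/(2n-2)$ derivatives in $L_2$ suffice when $n\ge3$, and we give a class of densities for which they are necessary. For example, if $f$ is proportional to $(1-|z|^2)^b$ on the unit ball, $0\le b<1/2$, then recentering succeeds if and only if $2b(n-1)>1$. For i.i.d. gamma errors with shape 1.1 it succeeds if and only if $n\ge7$. For a standard normal density truncated to a centered ball, however large, it fails in every dimension. These negative results are relative to the class of recentered procedures; see Remark (iii) of Section 5.

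The closest earlier result is Theorem 4.2 of Gatsonis (1984). Like the general theory of Brown (1966, 1979), it treats a situation in which a small shift has a quadratic cost. The connection of admissibility with differential inequalities and recurrence goes back to Brown (1971) and Stein (1981). Kubokawa, Marchand and Strawderman (2015) improve predictive densities under $L_2$ loss by recentering, for normal distributions and their scale mixtures. Critical dimensions other than 3 were found by Berger (1980) and Brown (1980) for losses which are not invariant, and by Portnoy (1975) in the presence of nuisance coordinates. Here the problem is invariant and all coordinates are of interest.

On the analytic side, when $\Psi(v)=|v|^{p/(p-1)}$ our condition becomes $n>p$, the classical threshold for the $p$-Laplacian. Measuring a convex function by the volumes of its level sets is suggested by the Sobolev inequality of Cianchi (2000). We construct solutions from flows to infinity, in the spirit of Lyons (1983), and rule them out by test functions, as in Mitidieri and Pohozaev (2001).

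## 2. Definitions and preliminary results

We write $\|\cdot\|$ for the $L_2$ norm, $|\cdot|$ for Euclidean length or Lebesgue measure, $B$ for the closed unit ball, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

Let $f\in L_2(R^n)$ be a Borel probability density. If $Q_\pi(x)$ is the posterior density under the prior density $\pi$, the risk of a procedure $\delta$ is
$$R(\pi,\delta)=E\|\delta(X)-Q_\pi(X)\|^2,$$
where $X$ has its marginal distribution. Throughout, $\Pi$ is a nonempty set of prior densities, closed under translations, on which $R(\pi,\bar\delta)<\infty$. We call $\bar\delta$ *improvable* if, for some Borel function $\gamma$, we have $R(\pi,\delta_\gamma)\le R(\pi,\bar\delta)$ on $\Pi$, with strict inequality somewhere.

Since $\|\delta_\gamma(x)\|=\|f\|$, expansion of the square gives, as in Gatsonis (1984),
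$$R(\pi,\bar\delta)-R(\pi,\delta_\gamma)=\int\pi(\theta)\Delta_\gamma(\theta)\,d\theta, \tag{2.1}$$
where
$$\Delta_\gamma(\theta)=2\int f(x-\theta)\,[f(x+\gamma(x)-\theta)-f(x-\theta)]\,dx\ \ge-2\|f\|^2.$$
Put $D_h(z)=[f(z+h)-f(z)]^2$ and $\Phi(h)=\int D_h(z)\,dz$. In place of a Taylor expansion we use the identity
$$2f(z)[f(z+h)-f(z)]=f^2(z+h)-f^2(z)-D_h(z). \tag{2.2}$$
In particular, a constant shift $h$ increases the risk by $\Phi(h)$. The function $\Phi$ is bounded, even and continuous, and $\sqrt\Phi$ is subadditive. Its convex envelope on $B$ is
$$\Psi(v)=\min\Big\{\int\Phi\,d\nu:\ \nu\text{ a probability measure on }B,\ \int h\,\nu(dh)=v\Big\}.$$
By weak compactness the minimum is attained and $\Psi$ is lower semicontinuous. A minimizer $\nu_v$ can be chosen as a Borel function of $v$, because a continuous map of one compact metric space onto another has a Borel right inverse (Parthasarathy, 1967, Chapter I). For $t>0$ let
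$$S_t=\{v\in B:\Psi(v)\le t\},\qquad V(t)=|S_t|,\qquad A_t=t^{-1}S_t.$$

**LEMMA 2.1.** (i) *We have $\Phi(h)\ge c\min(1,|h|^2)$ on $R^n$, and $c|v|^2\le\Psi(v)\le C|v|$ on $B$.*

(ii) *Each $S_t$ is a symmetric convex body, and $(s/t)S_t\subset S_s\subset S_t$ for $s<t$. If $N_t$ is the norm with unit ball $A_t$, then $N_t(v)\le\max(t,\Psi(v))$ on $B$.*

(iii) *There are $K>1$ and $\tau\in(0,1)$ such that $S_{t/K}\subset\frac12S_t$ for $t\le\tau$.*

**PROOF.** By Plancherel's theorem, $\Phi(h)$ is a constant multiple of $\int(1-\cos h\cdot\xi)|\hat f(\xi)|^2d\xi$, and $|\hat f|\ge1/2$ near the origin. This gives the lower bound for $\Phi$, and Jensen's inequality gives that for $\Psi$. The upper bound follows by placing mass $|v|$ at $v/|v|$ and the rest at $0$. Part (ii) follows from (i), convexity and $\Psi(0)=0$.

For (iii), let $\Psi(v)\le s$. Write $v=v'+v''$, where $v'$ is the integral of $h$ over $|h|\le1/4$ with respect to $\nu_v$. Since $\Phi(4h)\le16\Phi(h)$, we have $\Psi(4v')\le16s$. Also $|v''|\le\nu_v(|h|>1/4)\le Cs$. Hence, for small $s$, we have $4v''\in B$ and $\Psi(4v'')\le Cs$. By convexity, $2v\in S_{Ks}$ for a suitable $K$. □

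Our tail condition is the following, where $U_y=y+[0,1)^n$.

**(T)** There are $q>n$ and $C$ such that, for all $y\in R^n$ and $h\in B$,
$$\int_{U_y}f^2\le C\langle y\rangle^{-2q},\qquad\int_{U_y}D_h\le C\,\Phi(h)\langle y\rangle^{-q}.$$

It holds for every compactly supported $f\in L_2$. By Lemma 2.1(i), it also holds if $f$ is continuously differentiable outside a compact set and $f+|\nabla f|=O(|z|^{-q})$. This includes all multivariate $t$ densities.

Let $k$ be the probability density proportional to $\langle x\rangle^{-q}$, and let $k_L(x)=L^{-n}k(x/L)$ for $L\ge1$. With $C$ independent of $L$,
$$|\nabla k_L|\le CL^{-1}k_L,\qquad|\nabla^2k_L|\le CL^{-2}k_L,\qquad k_L(y+z)\le e^{C|z|/L}k_L(y), \tag{2.3}$$
where $\nabla^2$ denotes the Hessian.

**LEMMA 2.2.** *Assume* (T).

(i) *There are numbers $\varepsilon_L\to0$ such that $\|[k_L(y-\cdot)-k_L(y)]f\|\le\varepsilon_Lk_L(y)$ for all $y$.*

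(ii) *There is an $r_0$ such that $\int_{|z|\le r_0}D_h\ge\Phi(h)/2$ for all $h\in B$.*

(iii) *For all $y$ and all $h\in B$, $\int k(y+z)D_h(z)\,dz\le C\Phi(h)k(y)$.*

**PROOF.** Put $e(z)=k_L(y-z)/k_L(y)$, and consider $\int(e-1)^2f^2$. For $|z|\le\sqrt L$ we have $|e-1|\le CL^{-1/2}$. If $|y|\le L$ or $|z|\le|y|/2$, then $e\le2^q$, so such points with $|z|>\sqrt L$ contribute at most $C\int_{|z|>\sqrt L}f^2$. Finally, let $|y|>L$. Since $e$ varies by a bounded factor on unit cubes, (T) gives
$$\int_{|z|>|y|/2}(e^2+1)f^2\le C|y|^{-2q}\int e^2+\int_{|z|>L/2}f^2\le CL^{n-2q}+\int_{|z|>L/2}f^2.$$
This proves (i). Parts (ii) and (iii) follow by summing the second inequality of (T) over unit cubes and using $k*k\le Ck$. □

The differential inequality which concerns us is
$$\nabla\cdot v(x)+\Psi(v(x))<0\quad\text{for all }x\in R^n. \tag{D}$$
A *solution* will mean a continuously differentiable $v:R^n\to B$ satisfying (D).

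We shall use the following form of integration by parts. Suppose that $v$ is bounded and that $\nabla\cdot v=-\mu$ in the sense of distributions, with $\mu\ge0$ locally integrable. Then
$$\int\varphi\mu=\int v\cdot\nabla\varphi<\infty \tag{2.4}$$
for every nonnegative Lipschitz $\varphi$ with $\varphi,\nabla\varphi\in L_1$. To see this, multiply $\varphi$ by cutoff functions increasing to 1 whose gradients tend uniformly to 0.

## 3. Admissibility

**(I) The differential inequality.** We first show that any dominating shift, however large or irregular, can be averaged into a solution of (D).

**THEOREM 3.1.** *Assume* (T). *If* (D) *has no solution, then $\bar\delta$ is not improvable.*

**PROOF.** Suppose that $\delta_\gamma$ dominates $\bar\delta$. Then $\gamma\ne0$ on a set of positive measure. Take $\pi_0\in\Pi$, and put $\pi=k_L*\pi_0$ and $M=\pi*f^2$. Both $\pi$ and $M$ satisfy (2.3). By Minkowski's inequality, $\pi$ also satisfies the inequality of Lemma 2.2(i). In particular, $M\le2\|f\|^2\pi$ for large $L$.

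Define
$$J(y,h)=2\int\pi(y-z)f(z)[f(z+h)-f(z)]\,dz.$$
Every translate of $\pi$ is a mixture of members of $\Pi$. Hence (2.1) and Tonelli's theorem give
$$\int J(x-\zeta,\gamma(x))\,dx\ge0\quad\text{for all }\zeta. \tag{3.1}$$

Replacing $\pi(y-z)$ by $\pi(y)$, and bounding the error by the Cauchy–Schwarz inequality, we obtain
$$J(y,h)\le\pi(y)\big[-\Phi(h)+2\varepsilon_L\sqrt{\Phi(h)}\,\big].$$
Outside $B$ the function $\Phi$ is bounded away from zero. Thus, for large $L$, we have $J(y,h)\le-\frac12\pi(y)\Phi(h)$ whenever $|h|>1$.

For $h\in B$ we use (2.2), (2.3) and Lemma 2.2(ii). For large $L$,
$$\begin{aligned}J(y,h)&=M(y+h)-M(y)-(\pi*D_h)(y)\\&\le h\cdot\nabla M(y)+CL^{-2}|h|^2\pi(y)-\tfrac14\pi(y)\Phi(h).\end{aligned}$$
Since $|h|^2\le C\Phi(h)$ on $B$, we can fix $L$ so large that, with $\eta=1/(32\|f\|^2)$,
$$J(y,h)\le I_B(h)\,h\cdot\nabla M(y)-2\eta M(y)\Phi(h)\quad\text{for all }y,h. \tag{3.2}$$

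The function $M_1=M/\|f\|^2$ is a positive probability density with integrable gradient. Set
$$u(\zeta)=\int M_1(x-\zeta)\,I_B(\gamma(x))\,\gamma(x)\,dx,\qquad a(\zeta)=\int M_1(x-\zeta)\,\Phi(\gamma(x))\,dx.$$
Then $u$ is continuously differentiable with values in $B$. Moreover $a>0$, and $a\ge\Psi(u)$ by the definition of $\Psi$. Inequalities (3.1) and (3.2) give
$$\nabla\cdot u\le-2\eta a<-\eta\Psi(u).$$
Hence $v(x)=u(x/\eta)$ solves (D). □

**(II) The volume test.** The bodies $A_t$ increase as $t$ decreases. The following condition asks that a large increase in volume be accompanied by growth in every direction.

**(R)** There is a $\Lambda>1$ such that, for $0<s<t\le1$, the inequality $|A_s|\ge\Lambda|A_t|$ implies $A_s\supset2A_t$.

Condition (R) holds if each $S_t$ lies between two centered balls whose radii have bounded ratio. By Lemma 2.1(ii), this is so when $\Psi$ is comparable to a radial function, and in particular for spherically symmetric $f$. It is also so for i.i.d. coordinates, since $S_t$ is then invariant under permutations and sign changes.

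No symmetry is needed if $\Psi(v/\lambda)\le\Psi(v)/(2\lambda)$ on $B$ for some $\lambda>1$. In that case $A_{t/(2\lambda)}\supset2A_t$, while $|A_s|\le(t/s)^n|A_t|$ for all $s<t$, so (R) holds with $\Lambda=(2\lambda)^n$.

**THEOREM 3.2.** *The inequality* (D) *has no solution in either of the following cases:*

(a) $\liminf_{t\to0}t^{1-n}V(t)<\infty$;

(b) *$n\ge2$,* (R) *holds, and the integral in* (1.1) *diverges.*

**PROOF.** Suppose that $v$ is a solution, and put $\mu=-\nabla\cdot v$, so that $\mu>\Psi(v)\ge0$. Note that $\int e^{-N_t/\lambda}=n!\,\lambda^n|A_t|$ for $\lambda>0$, and that $t|A_t|=t^{1-n}V(t)$.

(a) The functions $\varphi_t=e^{-N_t/2}$ increase to a positive limit $\varphi_0$ as $t\downarrow0$. Let $t\downarrow0$ along a sequence on which $t\int\varphi_t\le C_0<\infty$. By (2.4),
$$\int\varphi_t\mu\le\tfrac12\int\varphi_t\,N_t(v). \tag{3.3}$$
Since $N_t(v)\le t+\mu$, it follows that $\int\varphi_t\mu\le C_0$. Hence $\int\varphi_0\mu\le C_0$.

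Now fix a positive integer $m$ and let $t\le\tau$. Where $\Psi(v)\le K^{-m}t$, Lemma 2.1(iii) gives $N_t(v)\le2^{-m}t$. Where $K^{-m}t<\Psi(v)\le t$, we have $N_t(v)\le t\le K^m\min(\mu,t)$. Elsewhere $N_t(v)\le\mu$. Thus (3.3) gives
$$\int\varphi_t\mu\le2^{-m}C_0+K^m\int\varphi_0\min(\mu,t).$$
The last integral tends to zero by dominated convergence. Letting $t\to0$ and then $m\to\infty$, we obtain $\int\varphi_0\mu=0$, a contradiction.

(b) By (a) we may assume that $|A_t|\to\infty$ as $t\to0$. This volume is continuous in $t$ by Lemma 2.1(ii). Choose $1=t_0>t_1>\cdots$, tending to zero, with $|A_{t_j}|=\Lambda^j|A_{t_0}|$, and abbreviate $N_{t_j}$ to $N^j$. By (R), $N^{j+1}\le N^j/2$. Put $w_j=(t_j|A_{t_j}|)^{-1/(n-1)}$. Then
$$\int_{t_{j+1}}^{t_j}V(t)^{-1/(n-1)}dt\le|A_{t_j}|^{-1/(n-1)}\int_{t_{j+1}}^\infty t^{-n/(n-1)}dt=Cw_{j+1},$$
and so $\sum w_j=\infty$.

Given $\varepsilon>0$, define recursively
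$$s_0=0,\qquad d_j=\varepsilon w_j(1+s_j)^2,\qquad s_{j+1}=s_j+d_j.$$
As long as $d_j\le1$, we have
$$\varepsilon w_j=\frac{d_j}{(1+s_j)^2}\le\frac2{1+s_j}-\frac2{1+s_{j+1}}. \tag{3.4}$$
Since $\sum w_j=\infty$, there is a first index $m$ with $d_m>1$. Let
$$W(x)=\sum_{j<m}\min(N^j(x),d_j)+N^m(x),\qquad\varphi=e^{-W/4}.$$
Then $\varphi\ge e^{-N^0/2}$, whatever the value of $\varepsilon$.

Let $i=i(x)$ be the first $j<m$ with $N^j(x)\le d_j$, and let $i=m$ if there is none. The terms of $W$ with $j<i$ are constant near $x$. Therefore, almost everywhere,
$$|v\cdot\nabla W|\le\sum_{j\ge i}N^j(v)\le2(t_i+\mu),$$
and (2.4) yields $\int\varphi\mu\le\int t_{i(x)}\varphi(x)\,dx$.

For $j<m$, the set $\{i=j\}$ lies in $d_jA_{t_j}$, and $W\ge s_j$ on it. On $\{i=m\}$ we have $W=s_m+N^m$. Since $t_j|A_{t_j}|=\varepsilon^{n-1}(1+s_j)^{2n-2}d_j^{1-n}$ and $d_m>1$, it follows that
$$\int e^{-N^0/2}\mu\le\varepsilon^{n-1}\Big[\sum_{j<m}d_j(1+s_j)^{2n-2}e^{-s_j/4}+4^nn!\,(1+s_m)^{2n-2}e^{-s_m/4}\Big].$$
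By (3.4) and the boundedness of $(1+s)^{2n}e^{-s/4}$, the bracket is at most a constant depending only on $n$. Letting $\varepsilon\to0$ gives a contradiction. □

**REMARK.** Lemma 2.1(i) gives $V(t)\le Ct^{n/2}$, so case (a) always applies when $n\le2$.

## 4. Inadmissibility

**(I) The differential inequality.** For an irregular density a solution of (D) need not itself be a good shift, since $\Phi$ may be much larger than $\Psi$. We use it instead as the mean of a random shift. The randomization is then removed by an approximate version of the device of Dvoretzky, Wald and Wolfowitz (1951).

**THEOREM 4.1.** *Assume* (T). *If* (D) *has a solution, then there is a Borel function $\gamma:R^n\to B$ with $\Delta_\gamma(\theta)>0$ for every $\theta$. Consequently, $\bar\delta$ is improvable if and only if* (D) *has a solution, and this property does not depend on $\Pi$.*

**PROOF.** Let $v$ solve (D), and put $u(x)=v(\lambda x)$, so that $-\nabla\cdot u>\lambda\Psi(u)$. The constants $c,C$ below do not depend on $\lambda$. Define
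$$P(x,dh)=\int k(x-y)\,\nu_{u(y)}(dh)\,dy,\qquad a=k*\Psi(u).$$
Thus $P(x,\cdot)$ is a probability measure on $B$. The analog of $\Delta_\gamma$ for this random shift is
$$\Delta(\theta)=2\iint f(x-\theta)[f(x+h-\theta)-f(x-\theta)]\,P(x,dh)\,dx.$$
By (2.2) and a change of variables,
$$\begin{aligned}\Delta(\theta)=\int dy\int\nu_{u(y)}(dh)\Big\{&\int f^2(z)\,[k(\theta+z-y-h)-k(\theta+z-y)]\,dz\\&-\int k(\theta+z-y)D_h(z)\,dz\Big\}.\end{aligned}$$
By Lemma 2.2(iii), the term involving $D_h$ subtracts at most $Ca(\theta)$. For the other term, (2.3) and Lemma 2.1(i) give
$$k(w-h)-k(w)\ge-h\cdot\nabla k(w)-C\Phi(h)k(w),\qquad h\in B.$$
Also, by (2.4),
$$-\int u(y)\cdot(\nabla k)(x-y)\,dy\ge\lambda a(x).$$
Hence
$$\Delta(\theta)\ge(\lambda-C)\int f^2(z)\,a(\theta+z)\,dz-Ca(\theta).$$
Since $a(\theta+z)\ge e^{-C|z|}a(\theta)$, the integral is at least $ca(\theta)$. Fix $\lambda$ so large that $\Delta\ge a$. As $\Psi(u)$ is positive on an open set, there is an $\eta>0$ such that
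$$\Delta(\theta)\ge\eta k(\theta)\quad\text{for all }\theta.$$

Partition $R^n$ into unit cubes $U$, and choose $\varepsilon_U>0$ with $2\sum\varepsilon_U<\eta$. The lemma below, applied on each cube, gives a $\gamma$ with $|\Delta_\gamma-\Delta|<\eta k$. Thus $\Delta_\gamma>0$. The last assertion of the theorem follows from (2.1) and Theorem 3.1. □

**LEMMA 4.1.** *For each unit cube $U$ and each $\varepsilon>0$ there is a finitely valued Borel function $\gamma:U\to B$ such that, for all $\theta$,*
$$\Big|\int_Uf(x-\theta)\Big[f(x+\gamma(x)-\theta)-\int f(x+h-\theta)P(x,dh)\Big]dx\Big|\le\varepsilon k(\theta).$$

**PROOF.** Let $F_{\theta,h}(x)=f(x-\theta)f(x+h-\theta)/k(\theta)$. Translation is continuous in $L_2$, so $(\theta,h)\mapsto F_{\theta,h}$ is a continuous map of $R^n\times B$ into $L_1(U)$. By (T) and the Cauchy–Schwarz inequality, its norm is $O(\langle\theta\rangle^{-q})$. The map is therefore uniformly continuous and has relatively compact range.

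Partition $B$ into finitely many nonempty Borel sets $B_i$, choose $h_i\in B_i$, and put $p_i(x)=P(x,B_i)$. For a fixed $x_0\in U$, (2.3) gives $P(x,\cdot)\le CP(x_0,\cdot)$ for all $x\in U$. Hence
$$\Big|\int_U\!\int F_{\theta,h}(x)P(x,dh)\,dx-\sum_i\int_UF_{\theta,h_i}\,p_i\Big|\le C\max_i\sup_{h\in B_i}\|F_{\theta,h}-F_{\theta,h_i}\|_{L_1(U)}.$$
This is below $\varepsilon/2$ for all $\theta$ if the $B_i$ have small enough diameter.

Next divide $U$ into equal subcubes. Cut each subcube $U'$ into slabs of volumes $\int_{U'}p_i$, and let $\gamma=h_i$ on the $i$th slab. As the subcubes shrink, $\int_UF\,(I_{\{\gamma=h_i\}}-p_i)\to0$ for every uniformly continuous $F$. These linear functionals have norm at most 1 on $L_1(U)$. They therefore tend to zero on all of $L_1(U)$, uniformly on compact sets. A fine enough subdivision makes the remaining error less than $\varepsilon/2$ for all $\theta$. □

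**REMARK.** Let $f$ be bounded, and consider point estimation of $\theta$ with the invariant loss $\sup f-f(d-\theta)$. The best invariant estimator is $X$, and $X+\gamma(X)$ reduces its risk by $\Delta_\gamma(\theta)/2$. The proofs of Theorems 3.1 and 4.1 show that, under (T), $X$ is admissible among all nonrandomized estimators if and only if (D) has no solution.

**(II) The volume test.** In this direction the test needs no condition such as (R). We use a simple variant of the construction of Bogovskii (1979).

**LEMMA 4.2.** *Let $G$ be a symmetric convex body, and let $g$ be bounded and measurable, vanish off $G$, and have integral zero. There is a vector field $u$, vanishing off $G$, with values in $2^{n+1}(\sup|g|)\,G$, such that $\nabla\cdot u=g$ in the sense of distributions.*

**PROOF.** We may assume that $m=\int g^+>0$. Let $Y,Y',s$ be independent, where $Y$ and $Y'$ have densities $g^+/m$ and $g^-/m$, and $s$ is uniform on $[0,1]$. Since $\max(s,1-s)\ge1/2$, the variable $Z=(1-s)Y+sY'$ has a density $\rho\le2^n\sup|g|/m$, which vanishes off $G$. Put
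$$u(x)=m\rho(x)E(Y'-Y\mid Z=x).$$
Its values lie in the stated set, because $Y'-Y\in2G$. For a test function $\varphi$,
$$\int u\cdot\nabla\varphi=mE[\varphi(Y')-\varphi(Y)]=-\int g\varphi.\qquad\square$$

**THEOREM 4.2.** *If $n\ge2$ and* (1.1) *holds, then* (D) *has a solution.*

**PROOF.** With $K,\tau$ as in Lemma 2.1, put, for $j\ge0$,
$$t_j=\tau K^{-j},\qquad b_j=V(t_j)^{-1/(n-1)},\qquad G_j=b_jS_{t_j}.$$
Then $|G_j|=b_j\to\infty$. By Lemma 2.1(ii), $b_j\le b_{j+1}\le Cb_j$ and $K^{-1}G_j\subset G_j\cap G_{j+1}$. Since $V$ is nondecreasing, (1.1) implies that the sums $F_j=\sum_{i\le j}t_ib_i$ are bounded.

Let $\rho_j$ be the uniform density on $K^{-1}G_j$, and let
$$g_j=F_j\rho_j-F_{j-1}\rho_{j-1}-t_jI_{G_j},$$
the middle term being absent for $j=0$. The function $g_j$ vanishes off $G_j$, has integral zero, and is bounded by $C/b_j$ in absolute value. Lemma 4.2 gives fields $u_j$, vanishing off $G_j$, with $\nabla\cdot u_j=g_j$ and values in $C_1S_{t_j}$. Here $C_1$ does not depend on $j$.

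By Lemma 2.1(iii), the series $u=\sum u_j$ converges uniformly. As $F_j\rho_j\to0$ uniformly,
$$-\nabla\cdot u=\sum_jt_jI_{G_j}.$$
If $i$ is the first index with $x\in G_i$, then
$$u(x)\in\sum_{j\ge i}C_12^{i-j}S_{t_i}=2C_1S_{t_i}.$$
If there is no such index, then $u(x)=0$. In both cases $\Psi(u/(2C_1))\le-\nabla\cdot u$ at $x$.

The field $v_0(x)=u(4C_1x)/(2C_1)$ therefore takes values in $B$, and $\mu=-\nabla\cdot v_0$ is a bounded function, positive near the origin, with $\mu\ge2\Psi(v_0)$. For the smooth field $v=k*v_0$, Jensen's inequality gives
$$\Psi(v)\le\tfrac12\,k*\mu<k*\mu=-\nabla\cdot v.\qquad\square$$

Combining the theorems of Sections 3 and 4, we obtain the following.

**COROLLARY 4.1.** *Assume* (T).

(i) *If $n\ge2$ and* (R) *holds, then $\bar\delta$ is improvable if and only if* (1.1) *holds.*

(ii) *If $V(t)\asymp t^\beta$ as $t\to0$, then $\bar\delta$ is improvable if and only if $\beta<n-1$.*

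## 5. The critical dimension

Recall that $f$ belongs to the Sobolev space $H^s$ if $\int|\xi|^{2s}|\hat f(\xi)|^2d\xi<\infty$. For $n\ge3$ put
$$\sigma=\frac n{2n-2}.$$
This number equals $3/4$ for $n=3$ and decreases to $1/2$.

**THEOREM 5.1.** *Assume* (T).

(i) *If $n\ge3$ and $f\in H^\sigma$, then $\bar\delta$ is improvable.*

(ii) *Suppose that $\Phi(h)\asymp\psi(|h|)$ on $B$ for a continuous convex function $\psi$. Then $\bar\delta$ is improvable if and only if $n\ge3$ and $f\in H^\sigma$.*

(iii) *The hypothesis of* (ii) *holds if $f(z)=\prod g(z_i)$, or if $f(z)=g(|z|)$ with $g$ even, provided that near each point of the line $g$ is the sum of a monotone function and a Lipschitz function.*

**PROOF.** If $\psi$ is continuous and strictly increasing, with $\psi(0)=0$, then Tonelli's theorem gives
$$\int_0^{\psi(1)}[\psi^{-1}(t)]^{-n/(n-1)}dt=\psi(1)+2\sigma\int_0^1\psi(r)\,r^{-1-2\sigma}dr. \tag{5.1}$$

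(i) Take $\psi(r)=\int\min(1,r^2|\xi|^2)|\hat f(\xi)|^2d\xi$. Then $\Psi(h)\le\Phi(h)\le C\psi(|h|)$, so $V(Ct)\ge c[\psi^{-1}(t)]^n$. Since $0<\sigma<1$, the last integral in (5.1) is at most $C\int|\xi|^{2\sigma}|\hat f|^2$. Thus (1.1) holds, and Theorems 4.1 and 4.2 apply.

(ii) By Jensen's inequality, $\Psi(v)\asymp\psi(|v|)$. Hence (R) holds and $V(ct)\le C[\psi^{-1}(t)]^n$. If $\bar\delta$ is improvable, Section 3 shows that $n\ge3$ and that (1.1) holds. By (5.1), $\int\Phi(h)|h|^{-n-2\sigma}dh<\infty$. By Plancherel's theorem, this integral is a constant multiple of $\int|\xi|^{2\sigma}|\hat f|^2$. The converse is (i).

(iii) It suffices to consider small $h$. With $r_0$ as in Lemma 2.2, cover $[-r_0-1,r_0+1]$, or $[0,r_0+1]$ in the spherical case, by the interiors of finitely many compact intervals $I_l$. Choose them so that, on a neighborhood of $I_l$, the function $g$ is a monotone function $m_l$ plus a Lipschitz function. An even $g$ of this kind is Lipschitz near $0$, so in the spherical case we may arrange that $m_l=0$ whenever $0\in I_l$.

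Extend $m_l$ from $I_l$ to the line by its endpoint values, and put
$$\psi_l(r)=\int[m_l(x+r)-m_l(x)]^2dx=\iint(r-|a-b|)^+\,dm_l(a)\,dm_l(b).$$
The second expression shows that $\psi(r)=r^2+\sum\psi_l(r)$ is convex. The first shows that $\psi(2r)\le4\psi(r)$. For $|x-x'|$ small we have
$$\begin{aligned}[m_l(x)-m_l(x')]^2&\le2[g(x)-g(x')]^2+C(x-x')^2,\\ [g(x)-g(x')]^2&\le2\sum_l[m_l(x)-m_l(x')]^2+C(x-x')^2,\end{aligned} \tag{5.2}$$
the second inequality holding when $x$ and $x'$ lie in the covered interval.

In the spherical case apply (5.2) with $x=|z|$ and $x'=|z+h|$. Here $|x'-x|\le|h|$, and $x'\ge x+|h|/2$ on the cone $z\cdot h\ge|z||h|/2$. Integration in polar coordinates, together with Lemmas 2.1(i) and 2.2(ii), gives $c\psi(|h|/2)\le\Phi(h)\le C\psi(2|h|)$, as required.

In the product case, (5.2) and the same lemmas give $\Phi(re_i)\asymp\psi(|r|)$ for the coordinate vectors $e_i$. For any density with independent coordinates,
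$$1-\frac{\Phi(h)}{2\|f\|^2}=\prod_i\Big(1-\frac{\Phi(h_ie_i)}{2\|f\|^2}\Big),$$
with all factors in $[0,1]$. Hence
$$\max_i\Phi(h_ie_i)\le\Phi(h)\le\sum_i\Phi(h_ie_i), \tag{5.3}$$
which completes the proof. □

**EXAMPLE 1.** *Densities on a ball.* Let $f$ be proportional to $(1-|z|^2)^bI_B(z)$, where $0\le b<1/2$, and put $\alpha=1+2b$. For $|h|\le r\le1$, the function $D_h$ vanishes for $|z|>2$ and is at most $C\min(r^{2b},\,r^2|1-|z||^{2b-2})$. Therefore
$$\int\sup_{|h|\le r}D_h(z)\,dz\le Cr^\alpha. \tag{5.4}$$
The set $\{|z|\le1<|z+h|\}$ contributes at least $c|h|^\alpha$ to $\Phi(h)$. Hence $\Phi(h)\asymp|h|^\alpha$ on $B$ and $V(t)\asymp t^{n/\alpha}$. By Corollary 4.1, $\bar\delta$ is improvable if and only if
$$2b(n-1)>1.$$
Every integer from 3 on is thus the first successful dimension for some $b$. For $n\ge3$ and $b=1/(2n-2)$, the density belongs to $H^s$ for all $s<\sigma$, and yet $\bar\delta$ is not improvable. The exponent in Theorem 5.1(i) is therefore sharp.

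For $b=0$ no dimension suffices. The same is true of the standard normal density truncated to a centered ball, for which $\Phi(h)\ge c|h|$ on $B$.

When $b>0$ and $n>p=1+1/(2b)$, an explicit dominating procedure is given by
$$\gamma(x)=-\frac{ax}{(1+|x|^2)^{p/2}},\qquad a>0\text{ small}.$$
Indeed, (2.2) gives
$$\Delta_\gamma(\theta)=\Big[\int f^2(x+\gamma(x)-\theta)\,dx-\|f\|^2\Big]-\int D_{\gamma(x)}(x-\theta)\,dx. \tag{5.5}$$
We have $\nabla\cdot\gamma\le-a(n-p)\langle x\rangle^{-p}$, and all first derivatives of $\gamma$ are $O(a\langle x\rangle^{-p})$. For small $a$, the map $x\mapsto x+\gamma(x)$ is thus a diffeomorphism with Jacobian at most $1-ca\langle x\rangle^{-p}$. By a change of variables, the bracket in (5.5) is at least $ca\langle\theta\rangle^{-p}$. By (5.4) and the equality $(p-1)\alpha=p$, the last integral is at most $Ca^\alpha\langle\theta\rangle^{-p}$. Since $\alpha>1$, we get $\Delta_\gamma>0$ for small $a$.

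For the usual shift $\gamma(x)=-ax/(a'+|x|^2)$, with $a,a'>0$, the bracket in (5.5) is $O(|\theta|^{-2})$. On the relevant region $\gamma(x)=\gamma(\theta)+O(|\theta|^{-2})$, so (5.4) shows that the last integral is of the order of $\Phi(\gamma(\theta))\asymp|\theta|^{-\alpha}$. This shift therefore has $\Delta_\gamma(\theta)<0$ for large $|\theta|$, in every dimension.

**EXAMPLE 2.** *Gamma errors.* Let the coordinates of $X-\theta$ be independent gamma variables with shapes $\kappa_i>1/2$, $\kappa_i\ne3/2$. Each factor of $f$ satisfies the one-dimensional form of (T) for every $q$. Shifting one coordinate at a time and using (5.3), we see that $f$ satisfies (T).

For unit scale, the squared modulus of the $i$th characteristic function is $(1+\xi^2)^{-\kappa_i}$. Hence $\Phi(re_i)\asymp|r|^{\min(2\kappa_i-1,2)}$ for $|r|\le1$. Let $\alpha_i$ be the point of $[1,2]$ nearest to $2\kappa_i-1$. By (5.3), convexity and Lemma 2.1(i), we have $\Psi(v)\asymp\sum|v_i|^{\alpha_i}$, so that $V(t)\asymp t^{\sum1/\alpha_i}$. Thus $\bar\delta$ is improvable if and only if
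$$\sum_{i=1}^n\Big(1-\frac1{\alpha_i}\Big)>1.$$
A coordinate with shape above $3/2$ contributes $1/2$ to this sum. An exponential coordinate contributes nothing, and one with shape 1.1 contributes $1/6$.

**REMARKS.** (i) Condition (R) cannot be omitted from Corollary 4.1(i). Let $g$ be a density supported on $[0,1]$, locally Lipschitz on the line except at $0$, and proportional to $x^{1/4}|\log x|^{-3/4}$ for small $x>0$. For three independent coordinates with this density, $\Phi(re_i)\asymp r^{3/2}|\log r|^{-3/2}$ as $r\downarrow0$. Then $V(t)\asymp t^2|\log t|^3$, and $\bar\delta$ is improvable. Now add an independent uniform coordinate. Shifting only the first three coordinates still dominates. But $V(t)\asymp t^3|\log t|^3$, and (1.1) fails for $n=4$.

(ii) Without a hypothesis such as that of Theorem 5.1(ii), smoothness is not necessary, because the convex envelope can exploit specially chosen shifts. Let $f(z)=\prod g(z_i)$, where
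$$g(x)=\chi(x)\Big[2+\sum_{j\ge1}2^{-j}\cos\omega_jx\Big],\qquad\omega_j=2^{4^j},$$
and $\chi\ge0$ is smooth, compactly supported and suitably normalized. For large $j$ we have $|\hat g|\ge c2^{-j}$ on an interval of fixed length about $\omega_j$. So $f$ belongs to no $H^s$ with $s>0$.

A shift by the period $r_j$ of the $j$th cosine leaves it and all later cosines unchanged. Hence $\Phi(r_je_i)\le C(\omega_{j-1}/\omega_j)^2\le Cr_j^{3/2}$. For $r_{j+1}\le r\le r_j$ it follows that
$$\Psi(re_i)\le(r/r_j)\,\Phi(r_je_i)\le Cr^{9/8}.$$
Thus $V(t)\ge ct^{8n/9}$ for small $t$, and $\bar\delta$ is improvable for all $n\ge10$.

(iii) The restriction to recentered procedures in our negative results is essential. Take any of the densities $f(z)=g(|z|)$ of Example 1, with $n\ge3$, and consider
$$\delta(\theta\mid x)=f(x-\theta)\,[1+\beta(x)\cdot(x-\theta)],\qquad\beta(x)=ax/\langle x\rangle^2.$$
This is a probability density for small $a>0$. Put $H(z)=\int_{|z|}^\infty sg^2(s)\,ds$, so that $\nabla H=-zf^2$. Integration by parts shows that the reduction in risk is the prior expectation of
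$$2\int H(z)\,(\nabla\cdot\beta)(\theta+z)\,dz-\|z_1f\|^2\int f(z)|\beta(\theta+z)|^2dz\ \ge\ (ca-Ca^2)\langle\theta\rangle^{-2},$$
which is positive for small $a$. Thus, when $n\ge3$ and $2b(n-1)\le1$, the uniform prior posterior can be dominated, but only by changing its shape.

## REFERENCES

BERGER, J. O. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.* **8** 545–571.

BOGOVSKII, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.* **20** 1094–1098.

BROWN, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

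BROWN, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* **7** 960–994.

BROWN, L. D. (1980). Examples of Berger's phenomenon in the estimation of independent normal means. *Ann. Statist.* **8** 572–585.

CIANCHI, A. (2000). A fully anisotropic Sobolev inequality. *Pacific J. Math.* **196** 283–295.

DVORETZKY, A., WALD, A. and WOLFOWITZ, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1–21.

GATSONIS, C. A. (1984). Deriving posterior distributions for a location parameter: a decision theoretic approach. *Ann. Statist.* **12** 958–970.

KUBOKAWA, T., MARCHAND, É. and STRAWDERMAN, W. E. (2015). On predictive density estimation for location families under integrated squared error loss. *J. Multivariate Anal.* **142** 57–74.

LYONS, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* **11** 393–402.

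MITIDIERI, E. and POHOZAEV, S. I. (2001). A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities. *Proc. Steklov Inst. Math.* **234** 1–362.

PARTHASARATHY, K. R. (1967). *Probability Measures on Metric Spaces.* Academic, New York.

PORTNOY, S. L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. *Ann. Statist.* **3** 448–450.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
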